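\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ng}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\alt}{\mathrm{Alt}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hi}{\widehat{\imath}}
\newcommand{\tw}{\widetilde{w}}
\newcommand{\tC}{\widetilde{C}}
\newcommand{\wstar}{w^\star}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Optimality of Gradient Ascent\\ for Active Exploration}
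\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
M\'enard (2019) showed that sampling by lazy mirror ascent, combined with the Chernoff stopping rule, is $\delta$-correct and asymptotically optimal for Active Exploration in Gaussian bandits. We give a short proof of this theorem for the same algorithm, parameters and threshold. The proof bounds the stopping time on each trajectory, for all confidence levels at once, and its only probabilistic tool is Ville's inequality. A separate argument shows that the theorem's assumption of bounded sub-gradients can be dropped.
\end{abstract}

\section{Introduction}

In fixed confidence bandit problems, the least possible number of samples is governed by a concave maximization over the proportions of draws, see \citet{chernoff} and \citet{gk}. The Track-and-Stop strategy of the latter authors solves an empirical version of this problem in every round. \citet{menard} proved that one step of mirror ascent per round is enough for asymptotic optimality. Other iterative strategies followed, see \citet{dkm}, \citet{dmsv} and \citet{wang}, as did a finite confidence analysis of Track-and-Stop by \citet{poiani}. These works analyze different sampling rules, and the only earlier proof of M\'enard's theorem that we know of is the original one.

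In this paper we give a simpler proof. The usual analyses work on a family of good events indexed by a horizon, and they convert the tracking error into a loss of information through a Lipschitz or boundedness estimate. We need neither step. The draws due to forced exploration outnumber those lost to tracking, so the counts \emph{dominate} the cumulated weights arm by arm, up to a factor close to one. Monotonicity of the stopping statistic then leads directly to a bound on the stopping time.

Sections~\ref{sec:problem} and~\ref{sec:lb} recall the setting. Section~\ref{sec:idea} explains the simplifications and credits the ingredients. Section~\ref{sec:main} states the theorem and derives it from three propositions, which are proved in Appendices~\ref{app:dev}, \ref{app:track} and~\ref{app:oco}. Appendix~\ref{app:remove} removes the assumption on the sub-gradients and is not needed for the theorem.

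\paragraph{Notation.} Arms are indexed by $a\in\{1,\dots,K\}$, with $K\ge2$. The set of probability vectors on the arms is $\Sigma_K$, and $\pi$ is the uniform one. We write $\cB(\mu,\kappa)$ for the closed ball of center $\mu$ and radius $\kappa$ in the norm $|\cdot|_\infty$, and $d(x,y)=(x-y)^2/2$. Inequalities between vectors are coordinatewise.

\subsection{Problem description}
\label{sec:problem}

Let $(\cS_i)_{i\in\cI}$ be a finite family of at least two nonempty, open, pairwise disjoint subsets of $\R^K$, with union $\cS$. (They are also convex in \cite{menard}; we do not use this.) The unknown vector of means $\mu$ lies in $\cS$, and the goal is to find the index $i(\mu)$ of the set that contains it.

In round $t$ the agent selects an arm $A_t$ based on the past and receives $Y_t$, whose conditional law is $\Ng(\mu_{A_t},1)$. After $t$ rounds, $N_a(t)$ is the number of draws of arm $a$ and $\hmu_a(t)$ is their average. At a stopping time $\tau_\delta$ the agent returns an index $\hi$. The algorithm is \emph{$\delta$-correct} if $\PP_\mu(\tau_\delta<\infty)=1$ and $\PP_\mu(\hi\ne i(\mu))\le\delta$ for every $\mu\in\cS$.

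\subsection{Lower Bound}
\label{sec:lb}

Put $\alt(\nu)=\cS\setminus\cS_{i(\nu)}$ if $\nu\in\cS$, and $\alt(\nu)=\cS$ otherwise. For $w\in\R_+^K$, $\nu\in\R^K$ and $\mu\in\cS$, define
\[
F(w,\nu)=\inf_{\lambda\in\alt(\nu)}\sum_{a} w_a\,d(\nu_a,\lambda_a),
\qquad
V=T^\star(\mu)^{-1}=\max_{w\in\Sigma_K}F(w,\mu).
\]
As an infimum of linear forms with nonnegative coefficients, $F(\cdot,\nu)$ is nondecreasing, positively homogeneous, superadditive and upper semicontinuous. In particular the maximum is attained, at a point that we call $\wstar$. We have $0<V<\infty$, since $F(\pi,\mu)\ge\kappa^2/(2K)$ whenever $\cB(\mu,\kappa)\subset\cS_{i(\mu)}$.

Every $\delta$-correct algorithm satisfies $\liminf_{\delta\to0}\EE_\mu[\tau_\delta]/\log(1/\delta)\ge T^\star(\mu)$, see \cite{gk,menard}. This is why the matching upper bound is called asymptotic optimality. The lower bound is not used below.

\subsection{Intuition: why is the proof short?}
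\label{sec:idea}

The algorithm stops when $F(N(T),\hmu(T))$ reaches about $\log(1/\delta)$, so we must show that this statistic grows at rate $V$. The mirror ascent guarantees that its weights $\tw(t)$ earn almost $V$ per round on average. The work lies in passing from the weights to the counts, and then to the expected stopping time. Four observations shorten the original argument.

\emph{Domination replaces approximation.} Forced exploration gives each arm of order $\sqrt T$ extra draws, while tracking loses fewer than $K$. Hence $N(T)\ge(1-\eps)\sum_t\tw(t)$, where the sum omits the first rounds. Monotonicity and superadditivity transfer the guarantee to the counts in one line. We never compare $N(T)/T$ with an average of weights, and we need no continuity of $F$ in $w$.

\emph{The function $\sqrt F$ is a distance.} Continuity in the means is therefore the triangle inequality. This replaces the joint continuity theorem of \citet{dk} and the compactness argument used in \cite{menard}.

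\emph{One random time replaces the good events.} We start the analysis at the time $\sigma$ after which $\hmu(t)$ stays close to $\mu$. All earlier rounds together cost $O(\sigma^2)$. The maximal inequality needed for $\delta$-correctness already gives $\EE_\mu[\sigma^2]<\infty$. So there is no second deviation inequality to prove, and no window $[T^{1/4},T]$ to tune.

\emph{The prior may depend on $\delta$.} With Gaussian priors scaled by $1+\log(1/\delta)$, the maximal inequality comes from one exact integral. The proof in \cite{menard} estimates the integral for a fixed heavy-tailed prior and then has to bootstrap the resulting implicit bound.

Several ingredients are known. The method of mixtures goes back to \citet{robbins}. Mixing Gaussian priors over a geometric grid is the method of \citet{kk}, see also \citet{td}; Appendix~\ref{app:dev} is a version of it with all parameters fixed in advance. Times such as $\sigma$ are used by \citet{qin} and in \cite[Chapter~33]{ls}. Reusing the stopping threshold at a polynomially small confidence level appears in \cite{dmsv}, and superadditivity over rounds in \cite{dkm,poiani}. The bound on the tracking error is due to \citet{gk}. The potential in Appendix~\ref{app:oco} is the standard one for exponential weights \cite{bubeck}, also used in \cite{menard}. Our contributions are the domination step, the resulting pathwise bound~\eqref{eq:pathwise}, and Appendix~\ref{app:remove}.

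\section{Gradient Ascent}
\label{sec:main}

For $w\in\Sigma_K$ with positive coordinates, let $\nabla F(w,\nu)$ be a measurably chosen sub-gradient of the concave function $F(\cdot,\nu)$, that is,
\begin{equation}
\label{eq:subgrad}
F(v,\nu)\le F(w,\nu)+\nabla F(w,\nu)\cdot(v-w)\qquad\text{for all }v\in\R_+^K.
\end{equation}
Its coordinates are nonnegative because $F(\cdot,\nu)$ is nondecreasing. Algorithm~\ref{alg} is the algorithm of \cite{menard}, with the entropic mirror step written in closed form. The clipping constant $M\in(0,\infty)$ is arbitrary. The threshold is
\begin{equation}
\label{eq:beta}
\begin{split}
\beta(N(t),\delta)&=\ell_\delta+6\sum_a\log\big(\log N_a(t)+3\big)+K\tC,\\
\ell_\delta&=\log(1/\delta)+K\log\big(4\log(1/\delta)+1\big).
\end{split}
\end{equation}
We allow any constant $\tC\ge2$. This includes the constant of \cite{menard}, which evaluates to $5\log(64e)$.

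\begin{algorithm}[ht]
\caption{Lazy mirror ascent \cite{menard}}
\label{alg}
\smallskip
\textbf{Initialization.} Draw every arm once, and let $\tw(t)=w'(t)=\pi$ for $t\le K$.

\textbf{Sampling rule.} For $t\ge K$, compute $\tw(t+1)\in\Sigma_K$ and $A_{t+1}$ by
\begin{align*}
g_a(t)&=\min\big\{\nabla_aF(\tw(t),\hmu(t)),\,M\sqrt t\big\},&
\tw_a(t+1)&\propto\exp\Big(\eta_{t+1}\sum_{s=K}^{t}g_a(s)\Big),\\
w'(t+1)&=(1-\gamma_t)\tw(t+1)+\gamma_t\pi,&
A_{t+1}&\in\argmax_a\ \sum_{s=1}^{t+1}w'_a(s)-N_a(t).
\end{align*}

\textbf{Stopping rule.} $\tau_\delta=\inf\{t\ge K:\ F(N(t),\hmu(t))\ge\beta(N(t),\delta)\}$.

\smallskip
\textbf{Decision rule.} $\hi\in\argmin_{i\in\cI}\inf_{\lambda\in\cS_i}\sum_aN_a(\tau_\delta)\,d(\hmu_a(\tau_\delta),\lambda_a)$.
\smallskip
\end{algorithm}

\begin{assumption}
\label{ass}
For each $\mu\in\cS$ there are $\kappa_0,L>0$ such that $|\nabla F(w,\nu)|_\infty\le L$ for all $\nu\in\cB(\mu,\kappa_0)$ and all $w\in\Sigma_K$ with positive coordinates.
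\end{assumption}

The following is Theorem~2 of \cite{menard}.

\begin{theorem}
\label{th:main}
Let $\eta_t=1/\sqrt t$ and $\gamma_t=1/(4\sqrt t)$. Under Assumption~\ref{ass}, Algorithm~\ref{alg} with threshold~\eqref{eq:beta} is $\delta$-correct for every $\delta\in(0,1)$, and for every $\mu\in\cS$,
\[
\limsup_{\delta\to0}\frac{\EE_\mu[\tau_\delta]}{\log(1/\delta)}\le T^\star(\mu).
\]
\end{theorem}

From now on $\mu\in\cS$ is fixed. The sampling rule does not involve $\delta$, so we let it run forever and read all the times $\tau_\delta$ on the same trajectory.

\subsection{$\delta$-correctness}

Let $D(t)=\sum_aN_a(t)\,d(\hmu_a(t),\mu_a)$. The next inequality is proved in Appendix~\ref{app:dev}.

\begin{proposition}[Maximal inequality]
\label{prop:max}
For every $\delta\in(0,1)$,
\[
\PP_\mu\big(\exists t\ge K:\ D(t)\ge\beta(N(t),\delta)\big)\le\delta.
\]
\end{proposition}

Suppose the algorithm stops at time $t$. If $\hmu(t)\in\cS_{i(\mu)}$, the criterion of the decision rule is zero at $i(\mu)$ and at least $\beta(N(t),\delta)>0$ at every other index, so the answer is right. Otherwise $\mu\in\alt(\hmu(t))$, and
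\[
D(t)\ge F(N(t),\hmu(t))\ge\beta(N(t),\delta).
\]
A wrong answer therefore has probability at most $\delta$. Almost sure stopping follows from~\eqref{eq:pathwise} below.

\subsection{Asymptotic Optimality}

We use two deterministic facts about the sampling rule, proved in Appendices~\ref{app:track} and~\ref{app:oco}.

\begin{proposition}[Domination]
\label{prop:dom}
For every $T\ge64K^4$ and every arm $a$,
\[
N_a(T)\ge\sum_{t=K+1}^{T}(1-\gamma_{t-1})\,\tw_a(t)+\frac{\sqrt T}{8K}.
\]
\end{proposition}

\begin{proposition}[Ascent]
\label{prop:ascent}
For every $\eps>0$ there are constants $\kappa_1>0$ and $t_1\ge K$ with the following property. On any trajectory, if $T\ge s\ge t_1$ and $\hmu(t)\in\cB(\mu,\kappa_1)$ for all $t\ge s$, then
\[
\sum_{t=s}^{T-1}\Big(F(\wstar,\hmu(t))-F(\tw(t),\hmu(t))\Big)\le\eps T+Ms^2.
\]
\end{proposition}

Fix $\eps\in(0,1)$ small enough that $V_\eps:=(1-\eps)(V-3\eps)-\eps$ is positive.

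\paragraph{Choice of a ball.} Let $w\ge0$ with $\sum_aw_a\le1$. For $\nu\in\cS_{i(\mu)}$, the number $\sqrt{F(w,\nu)}$ is the distance from $\nu$ to the fixed set $\alt(\mu)$ in the seminorm $(\sum_aw_ax_a^2/2)^{1/2}\le|x|_\infty$. Thus
\begin{equation}
\label{eq:lip}
\big|\sqrt{F(w,\nu)}-\sqrt{F(w,\nu')}\big|\le|\nu-\nu'|_\infty\qquad\text{for }\nu,\nu'\in\cS_{i(\mu)}.
\end{equation}
Choose $0<\kappa\le\kappa_1$ with $B:=\cB(\mu,\kappa)\subset\cS_{i(\mu)}$ and $4\kappa(\sqrt V+\kappa)\le\eps$. Since $F(w,\mu)\le V$, inequality~\eqref{eq:lip} gives
\begin{equation}
\label{eq:osc}
|F(w,\nu)-F(w,\nu')|\le\eps\qquad\text{for }w\in\Sigma_K,\ \nu,\nu'\in B.
\end{equation}

\paragraph{The settling time.} Take an integer $t_0\ge\max(t_1,64K^4)$ such that all $t\ge t_0$ satisfy $\gamma_{t-1}\le\eps$ and $6K\log(\log t+3)+K\tC\le\eps t$. Define
\[
\sigma=\inf\{s\ge t_0:\ \hmu(t)\in B\text{ for all }t\ge s\},
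\]
which does not depend on $\delta$. If $\sigma>s\ge t_0$, then $\hmu(t)\notin B$ for some $t\ge s$, and Proposition~\ref{prop:dom} gives $D(t)\ge\kappa^2\sqrt t/(16K)$. On the other hand, $\beta(N(t),s^{-3})\le C\log t$ for a constant $C$ that depends only on $K$ and $\tC$. For all large $s$, Proposition~\ref{prop:max} at level $s^{-3}$ therefore yields $\PP_\mu(\sigma>s)\le s^{-3}$. Hence $\EE_\mu[\sigma^2]<\infty$.

\paragraph{The pathwise bound.} Let $T\ge\sigma$. Proposition~\ref{prop:dom} gives $N(T)\ge(1-\eps)\sum_{t=\sigma}^{T-1}\tw(t)$. Since $F(\cdot,\hmu(T))$ is nondecreasing, homogeneous and superadditive,
\begin{align*}
\frac{F(N(T),\hmu(T))}{1-\eps}
&\ge\sum_{t=\sigma}^{T-1}F(\tw(t),\hmu(T))\\
&\ge\sum_{t=\sigma}^{T-1}F(\wstar,\hmu(t))-2\eps T-M\sigma^2
&&\text{by \eqref{eq:osc} and Proposition~\ref{prop:ascent}}\\
&\ge V(T-\sigma)-3\eps T-M\sigma^2
&&\text{by \eqref{eq:osc}.}
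\end{align*}
Our choice of $t_0$ ensures $\beta(N(T),\delta)\le\ell_\delta+\eps T$. So the stopping condition holds at every $T\ge\sigma$ with $V_\eps T\ge\ell_\delta+(V+M)\sigma^2$. As $V_\eps\le V$, this last inequality itself forces $T\ge\sigma$. We conclude that almost surely, for all $\delta\in(0,1)$,
\begin{equation}
\label{eq:pathwise}
\boxed{\ \tau_\delta\le1+\frac{\ell_\delta+(V+M)\,\sigma^2}{V_\eps}.\ }
\end{equation}
In particular $\tau_\delta$ is almost surely finite. Taking expectations and using $\ell_\delta\sim\log(1/\delta)$ gives $\limsup_{\delta\to0}\EE_\mu[\tau_\delta]/\log(1/\delta)\le1/V_\eps$. Since $V_\eps\to V$ as $\eps\to0$, Theorem~\ref{th:main} follows.\qed

\section{Conclusion}

The optimality of lazy mirror ascent rests on one martingale inequality and two deterministic estimates. The bound~\eqref{eq:pathwise} also shows that $\limsup_{\delta\to0}\tau_\delta/\log(1/\delta)\le T^\star(\mu)$ almost surely. Assumption~\ref{ass} enters only through Proposition~\ref{prop:ascent}, and Appendix~\ref{app:remove} shows that clipping makes it unnecessary. Like the original theorem, our results require $M<\infty$, and we do not address the unclipped algorithm.

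\appendix

\section{Deviation Inequality}
\label{app:dev}

Ville's inequality \cite{ville} states that a nonnegative martingale with $W_0=1$ satisfies $\PP(\exists t:W_t\ge1/\delta)\le\delta$.

\begin{proof}[Proof of Proposition~\ref{prop:max}]
Let $x=\log(1/\delta)$, $c=1+x$ and $S_a(t)=\sum_{s\le t:\,A_s=a}(Y_s-\mu_a)$, so that $D(t)=\sum_aS_a(t)^2/(2N_a(t))$. For each $\theta\in\R^K$, the process
\[
\prod_a\exp\big(\theta_aS_a(t)-\theta_a^2N_a(t)/2\big)
\]
is a nonnegative martingale started at $1$. So is its average $W_t$ over independent coordinates $\theta_a$ with law $\sum_{j\ge0}\frac{1}{(j+1)(j+2)}\,\Ng(0,ce^{-j})$. This average factorizes over the arms, and for $n>0$,
\[
\EE_{\theta\sim\Ng(0,v)}\big[e^{\theta S-\theta^2n/2}\big]=\frac1{\sqrt{1+nv}}\exp\Big(\frac{nv}{1+nv}\cdot\frac{S^2}{2n}\Big).
\]
In the factor of arm $a$, with $n=N_a(t)$, keep only the term $j=\lfloor\log n\rfloor$. Its weight is at least $(\log n+2)^{-2}$. Its variance $v$ satisfies $c\le nv\le ec$, hence $1+nv\le4c$. For $t\ge K$ we obtain
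\[
\log W_t\ge\frac{D(t)}{1+1/c}-\frac K2\log(4c)-2\sum_a\log\big(\log N_a(t)+2\big).
\]
With probability at least $1-\delta$, we have $\log W_t<x$ for all $t$. Since $(1+1/c)x\le x+1$ and $1+1/c\le2$, on this event
\[
D(t)<x+1+K\log(4c)+4\sum_a\log\big(\log N_a(t)+2\big)\le\beta(N(t),\delta)
\]
for all $t\ge K$. The last step uses $c\le4x+1$ and $1+K\log4\le2K\le K\tC$.
\end{proof}

\section{Tracking}
\label{app:track}

\begin{proof}[Proof of Proposition~\ref{prop:dom}]
The deficits $E_a(t)=\sum_{s\le t}w'_a(s)-N_a(t)$ sum to zero, and they vanish at $t=K$. For $t\ge K$, only the deficit of the drawn arm can decrease in round $t+1$. That arm maximizes the numbers $E_a(t)+w'_a(t+1)$, whose sum is $1$, so its new deficit is at least $-1$. By induction all deficits are at least $-1$, and hence all are at most $K-1$. Therefore
\[
N_a(T)-\sum_{t=K+1}^T(1-\gamma_{t-1})\tw_a(t)\ \ge\ 1+\frac{T-K}{4K\sqrt T}-(K-1)\ \ge\ \frac{\sqrt T}{4K}-K.
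\]
The right side is at least $\sqrt T/(8K)$ when $T\ge64K^4$.
\end{proof}

\section{Online Concave Optimization}
\label{app:oco}

\begin{proof}[Proof of Proposition~\ref{prop:ascent}]
For $t\ge K$ let $G(t)=\sum_{r=K}^{t-1}g(r)$, so that $\tw_a(t)\propto e^{G_a(t)/\sqrt t}$. For $u\in\Sigma_K$, set
\[
\Phi_t(y)=\sqrt t\,\log\Big(\frac1K\sum_ae^{y_a/\sqrt t}\Big),\qquad P_t=\Phi_t(G(t))-u\cdot G(t).
\]
Since $\max_ay_a-\sqrt t\log K\le\Phi_t(y)\le\max_ay_a$ and $0\le G_a(t)\le Mt^2$,
\begin{equation}
\label{eq:range}
-\sqrt t\log K\le P_t\le Mt^2.
\end{equation}
Jensen's inequality gives $\Phi_{t+1}\le\Phi_t$, and thus
\begin{equation}
\label{eq:step}
P_{t+1}-P_t\le\sqrt t\,\log\Big(\sum_a\tw_a(t)\,e^{g_a(t)/\sqrt t}\Big)-u\cdot g(t).
\end{equation}
Now take $u=\wstar$, $\kappa_1=\kappa_0$, and $t_1\ge K$ such that $L\le\min(1,M)\sqrt{t_1}$ and $\log K+2L^2\le\eps\sqrt{t_1}$. For $t\ge s$, Assumption~\ref{ass} shows that no clipping occurs and that $g_a(t)/\sqrt t\in[0,1]$. Using $e^z\le1+z+z^2$ on $[0,1]$, then $\log(1+z)\le z$, and finally~\eqref{eq:subgrad},
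\[
P_{t+1}-P_t\le(\tw(t)-\wstar)\cdot g(t)+\frac{L^2}{\sqrt t}\le F(\tw(t),\hmu(t))-F(\wstar,\hmu(t))+\frac{L^2}{\sqrt t}.
\]
Sum over $s\le t<T$ and apply~\eqref{eq:range}. The sum in the proposition is at most $Ms^2+(\log K+2L^2)\sqrt T\le Ms^2+\eps T$.
\end{proof}

\section{Removing Assumption~\ref{ass}}
\label{app:remove}

Assumption~\ref{ass} can fail. In the example given in \cite{menard}, $\mu=(0,0)$ and $\alt(\mu)=\{(x,y):x>0,\ y>1/x\}$. The inequality of arithmetic and geometric means gives $F(w,\mu)=\sqrt{w_1w_2}$, whose gradient is unbounded. The algorithm is optimal in such cases too.

\begin{theorem}
Theorem~\ref{th:main} holds without Assumption~\ref{ass}.
\end{theorem}

\begin{proof}
Only Proposition~\ref{prop:ascent} needs a new proof. Note that~\eqref{eq:range} and~\eqref{eq:step} did not use the assumption.

Choose $\kappa_1>0$ with $B_1=\cB(\mu,\kappa_1)\subset\cS_{i(\mu)}$, and let $\Delta=\{w\ge0:\sum_aw_a\le1\}$. If $w^n\to w$ in $\Delta$ and $\rho\in(0,1)$, then eventually $w^n\ge\rho w$, and so $F(w^n,\nu)\ge\rho F(w,\nu)$. Thus $F(\cdot,\nu)$ is lower as well as upper semicontinuous. By~\eqref{eq:lip}, $F$ is then jointly continuous on the compact set $\Delta\times B_1$. Let $H$ be its maximum there, and let
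\[
\omega(r)=\sup\{|F(w,\nu)-F(v,\nu)|:\ w,v\in\Delta,\ |w-v|_1\le r,\ \nu\in B_1\}.
\]
By uniform continuity, $\omega(r)\to0$ as $r\to0$.

Consider a round $t$ with $\nu:=\hmu(t)\in B_1$, and write $w=\tw(t)$, $h=\nabla F(w,\nu)$ and $g=g(t)$. Taking $v=0$ and $v=2w$ in~\eqref{eq:subgrad} shows that
\[
h\cdot w=F(w,\nu),\qquad\text{and hence}\qquad h\cdot v\ge F(v,\nu)\quad\text{for all }v\ge0.
\]
We bound the two terms of~\eqref{eq:step}. Below, ``large $t$'' means larger than a deterministic constant.

For the first term, let $J=\{a:h_a>t^{1/4}\}$, and let $v$ be $w$ with its coordinates in $J$ set to zero. Then $|w-v|_1\le Ht^{-1/4}$, so
\[
\sum_{a\in J}w_ah_a=h\cdot w-h\cdot v\le F(w,\nu)-F(v,\nu)\le\omega(Ht^{-1/4}).
\]
Now use $\log z\le z-1$, then $e^z-1\le ze^z$, and $0\le g_a\le\min(h_a,M\sqrt t)$. Splitting the sum according to $J$ gives
\[
\sqrt t\,\log\sum_aw_ae^{g_a/\sqrt t}\le\sum_aw_ag_ae^{g_a/\sqrt t}\le e^{t^{-1/4}}F(w,\nu)+e^M\omega(Ht^{-1/4}).
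\]
For large $t$ this is at most $F(w,\nu)+\eps/3$.

For the second term, take $u=(1-\alpha)\wstar+\alpha\pi$, where $\alpha\in(0,1)$ is fixed with $\alpha H\le\eps/3$. If no coordinate is clipped, then $u\cdot g\ge(1-\alpha)F(\wstar,\nu)$. If some coordinate is clipped, then $u\cdot g\ge\alpha M\sqrt t/K\ge H$ for large $t$. In both cases $u\cdot g\ge F(\wstar,\nu)-\eps/3$.

For large $t$ we therefore have
\[
P_{t+1}-P_t\le F(\tw(t),\hmu(t))-F(\wstar,\hmu(t))+2\eps/3.
\]
Take $t_1\ge K$ large enough for this to hold and for $\log K\le\eps\sqrt{t_1}/3$. Summing over $s\le t<T$ and using~\eqref{eq:range} proves Proposition~\ref{prop:ascent}.
\end{proof}

\end{document}
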